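\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Oc}{\Omega^{\rm c}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathsf i}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Monotonicity of the second exterior Robin eigenvalue]
{Monotonicity of the second Robin eigenvalue outside a smooth set
containing a ball, in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Laplacian with an attractive Robin condition outside a smooth
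bounded open set in $\R^d$, $d\ge2$. We prove that, if the set contains a
ball, then the second eigenvalue does not exceed that of the exterior of the
ball. When the latter eigenvalue is negative, equality holds only for the
ball itself. No symmetry, convexity, star-shapedness or connectedness is
assumed. This answers a question raised by Krej\v{c}i\v{r}\'{i}k and
Lotoreichik in the plane and extends the answer to all dimensions. We also
bound the second eigenvalue in terms of the Cheeger constant of the set, and
show that the comparison with an inscribed ball fails for the $(d+1)$-st
eigenvalue.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
Throughout the paper, $\Omega\subset\R^d$ with $d\ge2$ is a non-empty bounded
open set with $C^\infty$-smooth boundary, and
$\Oc:=\R^d\setminus\overline\Omega$. Neither set is required to be connected.
For $\alpha\in\R$, the min-max levels of the Robin Laplacian on $\Oc$ are
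\[
 \lambda_j^\alpha(\Oc):=
 \inf_{\substack{V\subset H^1(\Oc)\\ \dim V=j}}\ \sup_{u\in V\setminus\{0\}}
 \frac{\int_{\Oc}|\nabla u|^2+\alpha\int_{\p\Omega}|u|^2}{\int_{\Oc}|u|^2}\,.
\]
The essential spectrum is $[0,\infty)$, so each level is either zero or a
negative eigenvalue. These eigenvalues are the energies of a quantum particle
bound to the surface of the obstacle~$\Omega$. A second bound state appears
at the critical coupling
\[
 \alpha_\star(\Oc):=\sup\{\alpha\colon\lambda_2^\alpha(\Oc)<0\}.
\]
For the ball $B_R$ of radius $R$ one has
$\alpha_\star(B_R^{\rm c})=-(d-1)/R$.

One would like to know in what sense a larger obstacle binds more strongly.
For $d\ge3$, volume and surface area are not the right measures of size: when
either is fixed, the ball fails to maximise even the lowest
eigenvalue~\cite{KL18}. We show that the in-radius gives a sharp bound for
the second eigenvalue in every dimension.

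\subsection{The first eigenvalue}
Shape optimisation for this operator began with the papers \cite{KL18,KL20}
of Krej\v{c}i\v{r}\'{i}k and Lotoreichik. They proved that the disk maximises
$\lambda_1^\alpha(\Oc)$ among simply connected planar obstacles of given area
or perimeter, and they treated convex obstacles in higher dimensions under a
constraint on the mean curvature.

Bundrock~\cite{B24} showed that
$\lambda_1^\alpha(\Oc)\le\lambda_1^\alpha(B_R^{\rm c})$ whenever
$B_R\subset\Omega$, in any dimension, and that there is no monotonicity for
general pairs of nested obstacles. The analogous comparison for bounded
domains is due to Giorgi and Smits~\cite{GS05}. For the first eigenvalue it
is enough to restrict the ground state of the ball to~$\Oc$.

\subsection{The second eigenvalue}
The restriction of a second eigenfunction of the ball need not be orthogonal
to the ground state of $\Oc$. In \cite[Theorem~1.4]{KL24},
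Krej\v{c}i\v{r}\'{i}k and Lotoreichik obtained the comparison for planar
obstacles that are strictly star-shaped and centrally symmetric about the
centre of the disk. They asked whether these hypotheses are needed. Our main
result is that none of them is.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded open set containing a
ball $B_R$. Then
\begin{enumerate}
\item[\rm(i)]
$\lambda_2^\alpha(\Oc)\le\lambda_2^\alpha(B_R^{\rm c})$ for all
$\alpha\in\R$, and the inequality is strict if $\alpha<-\frac{d-1}R$ and
$\Omega\ne B_R$;
\item[\rm(ii)] $\alpha_\star(\Oc)\ge-\frac{d-1}R$.
\end{enumerate}
\end{thm}

For convex planar sets, (i) also follows from the recent fixed-area
inequality of~\cite{KL26}, which improves on \cite{EL22,KL24}. For simply
connected planar sets, (ii) follows from the exterior Weinstock inequality
of~\cite{BGGLP}. For $d\ge3$, the earlier bounds known to us concern only the
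critical coupling, in the equivalent form of the second exterior Steklov
eigenvalue, and involve the capacity and the volume; see~\cite{X23}. In these
dimensions Theorem~\ref{thm:main} appears to be new even for convex bodies.

The proof also gives a bound that needs no inscribed ball. Denote the
perimeter by $P$ and the Cheeger constant by
$h(\Omega):=\inf\{P(F)/|F|\colon F\subset\Omega,\ |F|>0\}$.

\begin{thm}\label{thm:cheeger}
Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded open set with
$h(\Omega)\le\frac{d-1}R$. Then
$\lambda_2^\alpha(\Oc)<\lambda_2^\alpha(B_R^{\rm c})$ for all
$\alpha<-\frac{d-1}R$. In particular,
\[
 \alpha_\star(\Oc)\ge-h(\Omega)\ge-\frac{P(\Omega)}{|\Omega|}\,.
\]
\end{thm}

We do not claim that the constant $d-1$ in the hypothesis is optimal. Since
$h(B_R)=d/R$, it cannot be replaced by a number larger than~$d$.

Finally, the comparison with an inscribed ball does not extend to the whole
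spectrum. In the plane it already fails for the third eigenvalue.

\begin{prop}\label{prop:fail}
For every $d\ge2$ and $\alpha<-\frac{d-1}R$ there is a smooth, bounded,
convex, centrally symmetric set $\Omega\supset B_R$ with
$\lambda_{d+1}^\alpha(\Oc)>\lambda_{d+1}^\alpha(B_R^{\rm c})$.
\end{prop}

\subsection{The method}
Our trial functions are built from the distance to a subset of $\Omega$
rather than to $\Omega$ itself. At the energy $-k^2$, a part of the obstacle
can be discarded at no cost if it carries a vector field of length at most
one and divergence at least $|\alpha|-k^2/|\alpha|$.

For $d\ge3$ we obtain such a field $z$ from a capillary surface over $\Omega$
with the ball removed. The maps $x\mapsto x+tz(x)$ then cover the parallel
sets of the remaining part, with an explicit bound on the Jacobian. This step
is a variant of the Alexandrov--Bakelman--Pucci argument as used by
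Cabr\'e~\cite{C08} and Brendle~\cite{Br23}. It compares the obstacle with the
ball pointwise, and it does so for all positions of the centre of the trial
functions at once. No symmetry is therefore needed to achieve orthogonality.

In the plane the pointwise comparison is too weak. There we minimise
perimeter minus a multiple of area, and pass to the convex hull of the
minimiser. On the hull we use trial functions built from the normal vector,
as in \cite{EL22,KL24}, with a common radial profile, as in~\cite{KL26}. The
coarea argument that returns us to $\Omega$ parallels one used by
Zhao~\cite{Z26} for the first Robin eigenvalue of a bounded domain.

\subsection{Structure of the paper}
Section~\ref{sec:pre} treats the exterior of a ball and reduces both theorems
to Proposition~\ref{prop:core}. This proposition is proved for $d\ge3$ in
Section~\ref{sec:high} and for $d=2$ in Section~\ref{sec:plane}.
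Section~\ref{sec:fail} contains the proof of Proposition~\ref{prop:fail}.

\section{Preliminaries}\label{sec:pre}

We write $n:=d-1$ and $B:=B_1$. All balls $B_R$ are centred at the origin.

\subsection{The Robin Laplacian on the exterior of a ball}
For $k>0$, let $g$ be the multiple of $r^{1-d/2}K_{d/2}(kr)$ with $g(1)=1$,
where $K_{d/2}$ is the modified Bessel function. The function $g$ is
positive, decays exponentially and solves
\begin{equation}\label{eq:g}
 g''+\frac nr\,g'=\Big(k^2+\frac n{r^2}\Big)g .
\end{equation}
We set
\[
 \sigma(r):=-\frac{g'(r)}{g(r)}
 =\frac nr+k\,\frac{K_{d/2-1}(kr)}{K_{d/2}(kr)}>\frac nr,
 \qquad
 C(r):=\sigma(r)-\frac{k^2}{\sigma(r)} .
\]
Variables separate on $B_R^{\rm c}$ as in \cite[Section~2.2]{KL24}. Spherical
harmonics of a given degree produce at most one negative eigenvalue, and this
eigenvalue increases with the degree. Hence
$\lambda_2^\alpha(B_R^{\rm c})<0$ exactly when $\alpha<-n/R$. In that case
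\[
 \lambda_2^\alpha(B_R^{\rm c})=\dots=\lambda_{d+1}^\alpha(B_R^{\rm c})=-k^2,
\]
where $k$ is determined by $\sigma(R)=-\alpha$. The eigenfunctions are
$g(|x|)x_i/|x|$, $i=1,\dots,d$.

When no argument is shown, $\sigma$ and $C$ stand for $\sigma(1)$ and $C(1)$.
We also need
\[
 I:=\int_1^\infty g^2r^{n-3}\dd r,\qquad J:=\int_1^\infty g^2r^{n-4}\dd r .
\]

\begin{lem}\label{lem:ball}
The function $r\mapsto\sigma(r)$ is decreasing. Moreover,
\begin{gather}
 \frac1{2\sigma-n+3}\le I<\frac1{n+2},\qquad J\ge\frac1{2\sigma-n+4},
 \label{eq:IJ}\\
 0<C-n=\frac n{2\sigma}\big(1-(n+2)I\big)
 \le\frac{n(2\sigma-2n+1)}{2\sigma(2\sigma-n+3)}<\frac12 .\label{eq:C}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{eq:g},
$\sigma'(r)=\sigma(r)^2-n\sigma(r)/r-k^2-n/r^2$. In particular,
$\sigma'(1)=(C-n)\sigma-n$. Differentiating the equation gives
\[
 \big(g^2r^n\sigma'(r)\big)'=-\tfrac n2\,r^{n-2}(g^2)'+2n\,g^2r^{n-3}.
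\]
We integrate over $(r,\infty)$ and obtain
\[
 -g(r)^2r^n\sigma'(r)=\frac n2\,g(r)^2r^{n-2}
 +\frac{n(n+2)}2\int_r^\infty g(s)^2s^{n-3}\dd s .
\]
At $r=1$ this is the identity in \eqref{eq:C}. It also shows that
$\sigma'(r)<-n/(2r^2)$, so both $\sigma(r)$ and $2\sigma(r)-n/r$ decrease.
Therefore $g^2r^n\ge e^{-(2\sigma-n)(r-1)}$ for $r\ge1$. Together with
$1/r\ge e^{-(r-1)}$, this gives the lower bounds in \eqref{eq:IJ}. The upper
bound follows from $g<r^{-n}$ for $r>1$, which is a consequence of
$\sigma(r)>n/r$. The inequalities in \eqref{eq:C} follow from \eqref{eq:IJ}
and $\sigma>n$.
\end{proof}

\subsection{Reduction to a normalised statement}
Both theorems are consequences of the following result.

\begin{prop}\label{prop:core}
Let $k>0$, and let $\sigma$ and $C$ be as above. Assume that either
\[
 {\rm(A)}\quad B\subsetneq\Omega\ \text{ and }\ h(\Omega)>C,
 \qquad\text{or}\qquad
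 {\rm(B)}\quad h(\Omega)=C .
\]
Then $\lambda_2^{-\sigma}(\Oc)<-k^2$.
\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:cheeger}]
For $\alpha\ge-n/R$ we have
$\lambda_2^\alpha(\Oc)\le0=\lambda_2^\alpha(B_R^{\rm c})$. Let
$\alpha<-n/R$ and $\Omega\ne B_R$, and write
$\lambda_2^\alpha(B_R^{\rm c})=-k^2$. By scaling, \eqref{eq:C} gives
$n/r<C(r)<d/r$ for all $r>0$.

Suppose first that $h(\Omega)>C(R)$. This can occur only in
Theorem~\ref{thm:main}, and case~(A) applies after rescaling $R$ to~$1$.

Otherwise, by continuity, there is $R'\ge R$ with $C(R')=h(\Omega)$. After
rescaling $R'$ to $1$, case~(B) gives $\lambda_2^{-\sigma(R')}(\Oc)<-k^2$.
Since $\alpha=-\sigma(R)\le-\sigma(R')$, we again have
$\lambda_2^\alpha(\Oc)<-k^2$.

In particular $\alpha_\star(\Oc)\ge-n/R$. For the last assertion of
Theorem~\ref{thm:cheeger}, take $R=n/h(\Omega)$.
\end{proof}

We shall use trial functions $U$ with values in $\R^d$. Put
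\[
 e(U):=|\nabla U|^2+k^2|U|^2,\qquad
 Q_\Omega[U]:=\int_{\Oc}e(U)-\sigma\int_{\p\Omega}|U|^2 .
\]
To prove Proposition~\ref{prop:core}, it is enough to find \emph{a real
subspace of $H^1(\Oc;\R^d)$ of dimension at least $d+1$ on which $Q_\Omega$
is negative definite}. Indeed, $\lambda_1^{-\sigma}(\Oc)$ is then an
eigenvalue, with a real eigenfunction $u_1$. Some non-zero element of the
subspace has all its $d$ components orthogonal to $u_1$, and one of these
components has Rayleigh quotient below $-k^2$.

The constant $C$ enters through the identity $k^2+\sigma C=\sigma^2$. By
completing the square, every Lipschitz function $U$ satisfies almost
everywhere
\begin{equation}\label{eq:square}
 e(U)-\sigma\big|\nabla|U|^2\big|+\sigma C|U|^2
 \ \ge\ |\nabla U|^2-\big|\nabla|U|\big|^2\ \ge\ 0 .
\end{equation}

\section{Monotonicity in dimensions three and higher}\label{sec:high}

In this section $d\ge3$, so that $n\ge2$.

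\subsection{A one-dimensional inequality}
For $t\ge0$, put
\[
 r:=1+t,\qquad G(t):=\frac{g(r)}r,\qquad w:=G'^2+k^2G^2 .
\]
Then $G''+\frac{d+1}rG'=k^2G$, $G(0)=1$ and $G'(0)=-\sigma-1$. Since
$G'<0<G''$, the function $w$ is decreasing. Define the linear functional
\[
 \cL[\varphi]:=\int_0^\infty w\varphi\dd t-\sigma\varphi(0).
\]
Let $y:=t/r\in[0,1)$ and $\mathrm d\mu:=G^2r^{n-1}\dd t$. Then
$\int\mathrm d\mu=I$ and $\int(1-y)\dd\mu=J$. We have
$wr^{d+1}=(r^{d+1}GG')'$, so two integrations by parts give
\begin{equation}\label{eq:L}
 2\cL\big[r^{d+1}\Phi(y)\big]
 =2\Phi(0)+\Phi'(0)+\int\big(n\Phi'+(1-y)\Phi''\big)\dd\mu
\end{equation}
for every polynomial $\Phi$. In particular,
\begin{equation}\label{eq:Lr}
 \cL[r^{d+1}]=1,\qquad
 \cL[r^d]=\frac{1-nI}2>\frac1{n+2},\qquad
 \cL[r^n]=-(n-1)J<0 .
\end{equation}

\begin{lem}\label{lem:1d}
Let $f_0:=nd/(d+1)$. For every $f\in[f_0,C]$, the quadratic form
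\[
 q_f(\xi,\zeta):=
 \cL\Big[\p_t\Big(|\xi+t\zeta|^2\big(1+\tfrac{tf}d\big)^d\Big)\Big]
 -d\,|\zeta|^2
\]
is negative definite on $\R^d\times\R^d$.
\end{lem}

\begin{proof}
Put $b:=f/d$ and $\tau:=1+bt$. Define
\[
 M_0:=-\frac{\cL[\tau^d]}b,\qquad M_1:=\cL[t\tau^n],\qquad
 M_2:=\cL[t\tau^d],\qquad \Gamma:=d-(d+2)M_2 .
\]
With $Y:=\zeta/b$ and $X:=\xi-Y$ we have $\xi+t\zeta=X+\tau Y$. Hence
\[
 -b^{-2}q_f=d(M_0+M_1)|X|^2+2(d+1)M_0\,X\cdot Y
 +\big((d+2)M_0+\Gamma\big)|Y|^2 .
\]
We must show that $M_0+M_1>0$ and that the determinant
\begin{equation}\label{eq:det}
 d(M_0+M_1)\Gamma+M_0\big(d(d+2)M_1-M_0\big)
\end{equation}
is positive.

\smallskip\noindent\emph{Step 1: an upper bound on $M_0$.}
Since $\frac{d-1}{d+1}\le b<1$, we have $b\ge\frac12$ and $b^d\ge\frac18$.
From $\tau\ge br$ and \eqref{eq:Lr} we get
\begin{gather*}
 M_1\ge b^n\cL[tr^n]=b^n\cL[r^d-r^n]>\frac{b^n}{n+2},\\
 bM_0<\cL[r^d-\tau^d]\le d(1-b)\cL[tr^n].
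\end{gather*}
It follows that $M_0<4dM_1<d(d+2)M_1$. For $d=3$ we also have
$M_1>\frac1{16}$.

\smallskip
Both $M_2$ and $\cL[\tau^d]$ increase with $f$. To bound them from above we
may therefore take $f=C$. Then $\tau=rp$, where $p:=1-\delta y/d$ and
$\delta:=d-C\in(\frac12,1)$. Note that $1-y\le p^d\le p\le1$.

\smallskip\noindent\emph{Step 2: positivity of $\Gamma$.}
For $\Phi=yp^d$,
\[
 n\Phi'+(1-y)\Phi''
 =p^n\big(np-n\delta y-2\delta(1-y)\big)+\tfrac nd\delta^2y(1-y)p^{n-1}
 \le n-2\delta .
\]
By \eqref{eq:C} and $\sigma>n$, we have
$n-2\delta=n-2+2(C-n)\le n-1-(n+2)I$. Thus \eqref{eq:L} gives
\[
 2M_2\le1+I\big(n-1-(n+2)I\big).
\]
For $n=2$ the right-hand side is at most $\frac{17}{16}$, so
$\Gamma\ge\frac{11}{32}>\frac13$. For $n\ge3$ it increases with $I$ on
$[0,\frac1{n+2}]$. Hence $M_2\le\frac n{n+2}<\frac d{d+2}$ and $\Gamma>0$.

\smallskip\noindent\emph{Step 3: a lower bound on $M_0$.}
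For $\Phi=(1-y)p^d$ we have $2\Phi(0)+\Phi'(0)=C-n$ and
\[
 n\Phi'+(1-y)\Phi''
 =-np^d-(n-2)\delta(1-y)p^n+\tfrac nd\delta^2(1-y)^2p^{n-1}
 \le-\gamma p^d\le-\gamma(1-y),
\]
where $\gamma:=n$ if $n\ge3$ and $\gamma:=\frac43$ if $n=2$. By
\eqref{eq:L} and Lemma~\ref{lem:ball},
\[
 2\cL[\tau^d]\le\frac{n(2\sigma-2n+1)}{2\sigma(2\sigma-n+3)}
 -\frac\gamma{2\sigma-n+4}.
\]
For $n\ge3$ the right-hand side has the sign of
$2\sigma-(2n-1)(2\sigma-n+4)$, which is negative. Hence $M_0>0$. For $n=2$
it equals
\[
 \frac{2\sigma^2-5\sigma-9}{3\sigma(\sigma+1)(2\sigma+1)}
 <\frac{\sigma-3}{3\sigma(\sigma+1)}<\frac1{39},
\]
and $b\ge\frac12$ gives $M_0>-\frac1{39}$.

\smallskip
If $M_0\ge0$, the claim follows from Steps 1 and 2. If $M_0<0$, then $d=3$
and $M_0+M_1>\frac1{16}-\frac1{39}>0$. In this case \eqref{eq:det} exceeds
\[
 (1+15M_0)M_1+M_0-M_0^2
 >\frac{24}{39}\cdot\frac1{16}-\frac1{39}-\frac1{39^2}>0 .\qedhere
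\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core} for $d\ge3$}
By Lemma~\ref{lem:1d} and continuity, we can fix $\eta\in(0,f_0/3)$ and
$c_0\in(0,d)$ such that
\begin{equation}\label{eq:q}
 q_f(\xi,\zeta)\le-c_0\big(|\xi|^2+|\zeta|^2\big)
 \qquad\text{for all }f\in[f_0-3\eta,\,C+2\eta].
\end{equation}
Below, $\eps>0$ is small. The letter $c$ denotes positive constants
independent of $\eps$, and $o(1)$ refers to the limit $\eps\to0$.

Let $K:=\overline{B_{1-\eps}}$ in case~(A) and $K:=\emptyset$ in case~(B).
Put $D:=\Omega\setminus K$, and let $\nu$ be the outer unit normal of $D$.
The capillary problem with positive gravity on a smooth bounded domain, with
a smooth contact angle taking values in $(0,\pi)$, has a solution of class
$C^2$ up to the boundary \cite{U73,G76}. Applying this on each component of
$D$, we find $u\in C^2(\overline D)$ such that
$z:=\nabla u/\sqrt{1+|\nabla u|^2}$ satisfies
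\begin{equation}\label{eq:cap}
 \dv z=\eps u=:f\ \text{ in }D,\qquad
 z\cdot\nu=1-\eps\ \text{ on }\p\Omega,\qquad
 z\cdot\nu=-(1-\eps)\ \text{ on }\p K .
\end{equation}

\smallskip\noindent\emph{Step 1: the set where $f$ is small is negligible.}
We first show that
\begin{equation}\label{eq:iso}
 P(F)-P(K)\ge f_0\,|F\setminus K|
 \qquad\text{whenever }K\subset F\subset\Omega .
\end{equation}
In case~(B) this holds because $h(\Omega)>f_0$. In case~(A) we may assume
$(1-\eps)h(\Omega)\ge n$. With $v:=|F|/|K|$, the isoperimetric inequality and
the definition of $h(\Omega)$ give
\[
 \frac{P(F)}{P(K)}\ge\max\Big\{v^{n/d},\frac{nv}d\Big\}
 \ge1+\frac n{d+1}(v-1).
\]
The second inequality is immediate for $v\ge2d/n$. For $1\le v\le2d/n$ it
follows from the concavity of $v^{n/d}$, because $(2d/n)^{n/d}\ge2$. Since
$P(K)\ge d|K|$, we obtain~\eqref{eq:iso}.

Let $\phi:=\min\{(f_0-2\eta-f)_+,\eta\}$ on $D$. Extend $\phi$ by $\eta$ on
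$K$ and by zero outside $\Omega$. The coarea formula and \eqref{eq:iso} yield
\[
 \int_D|\nabla\phi|+\int_{\p\Omega}\phi-\int_{\p K}\phi\ge f_0\int_D\phi,
\]
with traces taken from $D$. Almost everywhere, $\nabla\phi$ equals either $0$
or $-\eps\nabla u$. Since $(1-|z|)|\nabla u|\le1$, it follows that
$-z\cdot\nabla\phi\ge|\nabla\phi|-\eps$. Testing \eqref{eq:cap} with $\phi$
therefore gives
\[
 \int_Df\phi\ge(1-\eps)f_0\int_D\phi-\eps|\Omega| .
\]
For $\eps f_0\le\eta$ we conclude that
$\int_D(f_0-\eta-f)\phi\le\eps|\Omega|$. The integrand is non-negative, and
$\phi=\eta$ on $S:=\{x\in D\colon f(x)<f_0-3\eta\}$. Hence
\begin{equation}\label{eq:S}
 \int_S(1+|f|)=O(\eps).
\end{equation}

\smallskip\noindent\emph{Step 2: trial functions.}
By the pigeonhole principle there is $L\in[C+\eta,C+2\eta]$, depending on
$\eps$, such that
\begin{equation}\label{eq:level}
 \big|\{L<f\le L+\sqrt\eps\}\big|=O(\sqrt\eps).
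\end{equation}
Define
\[
 A:=K\cup\{x\in\overline D\colon f(x)\le L\},\qquad
 A':=(A\cap D)\setminus S .
\]
In case~(B), fix $F\subset\Omega$ with $P(F)<(C+\eta)|F|$. Since $|z|\le1$,
\[
 0<(C+\eta)|F|-P(F)\le\int_F(L-f)\le L|A'|+O(\eps).
\]
Thus $|A'|\ge c$ in case~(B). In both cases $A$ is a non-empty compact subset
of $\overline\Omega$.

For $(a_0,a)\in\R\times\R^d$, set
\[
 \xi(x):=a_0x-a,\qquad U(x):=G\big(\dist(x,A)\big)\,\xi(x).
\]
These functions are Lipschitz, decay exponentially, and form a space of
dimension $d+1$. From now on $a_0^2+|a|^2=1$, and all error terms are uniform
in $(a_0,a)$.

Outside $A$ we have $e(U)=w|\xi|^2+a_0\dv(G^2\xi)$, where $w$ and $G$ are
evaluated at $\dist(\cdot,A)$. The integral of $\dv(G^2\xi)$ over $\R^d$
vanishes, and $\dv(G^2\xi)=da_0$ almost everywhere on $A$. Writing
$A^t:=\{\dist(\cdot,A)\le t\}$, we get
\begin{equation}\label{eq:energy}
 \int_{\R^d\setminus A}e(U)
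 =\int_0^\infty\big(-w'(t)\big)\int_{A^t\setminus A}|\xi|^2\dd x\dd t
 -da_0^2|A| .
\end{equation}

By \eqref{eq:cap},
\[
 \int_{\p\Omega}|U|^2\ge\int_D\dv\big(|U|^2z\big)+(1-\eps)\int_{\p K}|\xi|^2 .
\]
On $\Omega\setminus A$ we have $f>C$. Hence \eqref{eq:square} gives there
\[
 e(U)+\sigma\dv\big(|U|^2z\big)\ge|\nabla U|^2-\big|\nabla|U|\big|^2
 =na_0^2G^2\ge ca_0^2 .
\]
Together with \eqref{eq:S}, these two estimates show that
\begin{equation}\label{eq:Q1}
\begin{split}
 Q_\Omega[U]\le{}&\int_{\R^d\setminus A}e(U)
 -\sigma\int_{A'}\big(f|\xi|^2+2a_0\,\xi\cdot z\big)
 -\sigma\int_{\p K}|\xi|^2\\
 &-ca_0^2\,|\Omega\setminus A|+o(1).
\end{split}
\end{equation}

\smallskip\noindent\emph{Step 3: covering the parallel sets.}
Fix $t>0$ and a point $y\in A^t\setminus K^t$, where $K^t:=\emptyset$ in
case~(B). Let $\chi(\zeta):=-\sqrt{1-|\zeta|^2}$. This function is strictly
convex, and $\nabla\chi(z)=\nabla u$. The compact set
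$\{x\in\overline\Omega\colon|x-y|\le t\}$ meets $A$ and is disjoint from $K$.
Let $x$ minimise
\[
 \Psi(x):=u(x)+t\chi\Big(\frac{y-x}t\Big)
\]
over this set, and put $\zeta:=(y-x)/t$. Comparison with a point of $A$ gives
$f(x)\le L+\eps t$.

Suppose that $x\in\Omega$. Then $|\zeta|<1$, because $\chi$ has infinite
slope on the unit sphere. The condition $\nabla\Psi(x)=0$ gives
$\zeta=z(x)$, that is,
\[
 y=x+tz(x).
\]
Moreover, $\nabla^2\chi(z)\,(\mathrm{Id}+t\nabla z)=t\nabla^2\Psi(x)$ is
symmetric and non-negative. Since $\nabla^2\chi(z)$ is positive definite, the
eigenvalues of $\mathrm{Id}+t\nabla z(x)$ are real and non-negative. The
inequality between the arithmetic and geometric means gives
\begin{equation}\label{eq:jac}
 0\le\det\big(\mathrm{Id}+t\nabla z(x)\big)
 \le\Big(1+\frac{tf(x)}d\Big)_+^d .
\end{equation}

Suppose instead that $x\in\p\Omega$. If $|\zeta|<1$, minimality gives
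$\nabla\chi(\zeta)-\nabla\chi(z)=m\nu$ with $m\ge0$. Strict convexity of
$\chi$ then implies $\zeta\cdot\nu\ge z\cdot\nu=1-\eps$. If $|\zeta|=1$, then
$\zeta=\nu$. Indeed, otherwise the direction $\zeta-\nu$ would point both
into $\Omega$ and into the ball of radius $t$ about $y$, and $\Psi$ would
decrease in that direction with infinite slope. In both cases
$|\zeta-\nu|\le\sqrt{2\eps}$. So $y$ lies within distance $t\sqrt{2\eps}$ of
$\{x+t\nu(x)\colon x\in\p\Omega\}$. This is a compact null set independent of
$\eps$, so the measure of that neighbourhood tends to zero with $\eps$.

Now apply the area formula to $x\mapsto x+tz(x)$ on the set of those $x\in D$
at which $f\le L+\eps t$ and \eqref{eq:jac} holds. After subtracting
$\int_A|\xi|^2$, we obtain
\begin{equation}\label{eq:cover}
 \int_{A^t\setminus A}|\xi|^2\le\int_{K^t\setminus K}|\xi|^2
 +\int_{A'}\Big(|\xi+ta_0z|^2\big(1+\tfrac{tf}d\big)^d-|\xi|^2\Big)
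 +\rho_\eps(t).
\end{equation}
The remainder $\rho_\eps(t)$ bounds the contributions of the above
neighbourhood, of $S$, and of $\{L<f\le L+\eps t\}$. It is at most a fixed
polynomial in $t$. By \eqref{eq:S} and \eqref{eq:level}, it tends to zero for
each fixed $t$. Since $w'$ decays exponentially, dominated convergence gives
$\int_0^\infty|w'|\rho_\eps\dd t=o(1)$.

\smallskip\noindent\emph{Step 4: negativity of the form.}
Recall that $w'<0$. Inserting \eqref{eq:cover} into \eqref{eq:energy}, and
the result into \eqref{eq:Q1}, we find
\[
 Q_\Omega[U]\le T_K+\int_{A'}\Big(q_f(\xi,a_0z)-da_0^2(1-|z|^2)\Big)
 -ca_0^2|\Omega\setminus A|+o(1).
\]
Here $T_K$ collects the terms that involve $K$. On $A'$ we have
$f_0-3\eta\le f\le C+2\eta$. By \eqref{eq:q}, the integrand is therefore at
most $-c_0(|\xi|^2+a_0^2)$, which is at most $-c$ because $\Omega$ is
bounded.

In case~(B) we have $T_K=0$ and $|A'|\ge c$. Hence $Q_\Omega[U]\le-c+o(1)$.

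In case~(A), we use $\int_{\p B_r}|\xi|^2=P(B)(a_0^2r^{d+1}+|a|^2r^n)$ and
\eqref{eq:Lr} to get
\[
 T_K=P(B)\big(a_0^2\cL[r^{d+1}]+|a|^2\cL[r^n]-a_0^2\big)+o(1)
 =-(n-1)J\,P(B)|a|^2+o(1).
\]
Moreover, $|A'|+|\Omega\setminus A|\ge|\Omega\setminus B|-o(1)$. Consequently,
\[
 Q_\Omega[U]\le-c|a|^2-ca_0^2\,|\Omega\setminus B|+o(1),
\]
and $|\Omega\setminus B|>0$ by assumption.

In both cases $Q_\Omega$ is negative definite on the trial space once $\eps$
is small enough. \qed

\section{Monotonicity in the plane}\label{sec:plane}

We now prove Proposition~\ref{prop:core} for $d=2$, identifying $\R^2$ with
$\mathbb C$. By \eqref{eq:C},
\[
 0<C-1\le\frac{2\sigma-1}{4\sigma(\sigma+1)}<\frac17 .
\]

\smallskip\noindent\emph{Step 1: a smaller obstacle.}
Let $\cF(F):=P(F)-C|F|$. In case~(A), let $E$ minimise $\cF$ among the sets
with $B\subset F\subset\Omega$. In case~(B), let $E$ be a Cheeger set of
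$\Omega$. It minimises $\cF$ among all subsets of $\Omega$, and $\cF(E)=0$.

Extend the unit normals of $\p\Omega$ and $\p B$ to smooth compactly
supported fields of length at most one. The divergence theorem then gives a
constant $\Lambda$ such that, for all bounded $F$,
\[
 P(F\cap\Omega)\le P(F)+\Lambda|F\setminus\Omega|,\qquad
 P(F\cup B)\le P(F)+\Lambda|B\setminus F| .
\]
It follows that $P(E)\le P(F)+(\Lambda+C)|E\triangle F|$ with no constraint
on $F$. A planar set with this property has an open representative with $C^1$
boundary \cite[Theorems~21.8 and~28.1]{M12}. The same inequality bounds its
distributional curvature, so $\p E$ is of class $C^{1,1}$.

We may assume that $E$ is connected. In case~(A), a component not containing
$B$ would have $\cF>0$, because $h(\Omega)>C$, and removing it would lower
$\cF$. In case~(B), every component has $\cF=0$, and we keep one of them.

The curvature of $\p E$ is at most $C$ almost everywhere. This follows from
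inward variations, except on $\p E\cap\p B$ in case~(A), where the curvature
equals $1$ almost everywhere.

We claim that every Lipschitz function $U\in H^1(E^{\rm c};\mathbb C)$
satisfies
\begin{equation}\label{eq:shave}
 Q_\Omega[U]\le Q_E[U]
 -\int_{\Omega\setminus E}\Big(|\nabla U|^2-\big|\nabla|U|\big|^2\Big).
\end{equation}
Extend $U$ to a bounded Lipschitz function on $\R^2$, and let
$M>\sup|U|^2$. Consider
$\phi:=|U|^2\mathbf 1_\Omega+(M-|U|^2)\mathbf 1_E$. For $0<s<M$ the set
$\{\phi>s\}$ lies between $E$ and $\Omega$, so $\cF(\{\phi>s\})\ge\cF(E)$.
Integrating in $s$ and using the coarea formula, we get
\[
 \int_{\Omega\setminus E}\Big(\big|\nabla|U|^2\big|-C|U|^2\Big)
 +\int_{\p\Omega}|U|^2-\int_{\p E}|U|^2\ge0 .
\]
Together with \eqref{eq:square}, this proves \eqref{eq:shave}.

\smallskip\noindent\emph{Step 2: trial functions outside the convex hull.}
Let $H$ be the convex hull of $E$. Its boundary consists of a part of $\p E$
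and at most countably many open segments. It is of class $C^{1,1}$, with
curvature in $[0,C]$. Write $P(H)=2\pi(1+\beta)$. In case~(A) we have
$\beta\ge0$, with equality only if $E=B$. In case~(B) the isoperimetric
inequality gives $|H|\ge|E|\ge4\pi/C^2$, and hence
$\beta\ge2/C-1>\frac34$.

Set $m:=0$ if $\beta\ge\frac1{14}$, and $m:=1$ otherwise. Thus $m=1$ occurs
only in case~(A). On $H^{\rm c}$, let $r:=1+\dist(\cdot,H)$ and
$\nu:=\nabla r\in\mathbb C$, and let $\theta$ be the polar angle. For
$a=(a_0,a_1)\in\mathbb C^2$, define
\[
 U:=g(r)v,\qquad v:=e^{\ii m\theta}(a_1+a_0\bar\nu).
\]
An integration by parts and \eqref{eq:g} give
\[
 Q_H[U]=\int_{H^{\rm c}}g(r)^2\Big(|\nabla v|^2-\frac{|v|^2}{r^2}
 +\sigma(r)\Big(\Delta r-\frac1r\Big)|v|^2\Big).
\]
The level curve $\Gamma_r$ of the function $r$ has length $2\pi(r+\beta)$.
Its curvature $\kappa=\Delta r$ satisfies
\[
 0\le r\kappa\le\frac{rC}{1+C(r-1)}\le1+\frac{C-1}r\le C .
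\]
Since $\Gamma_r$ is closed, $\int_{\Gamma_r}\nu=\int_{\Gamma_r}\kappa\nu=0$.
Hence $\int_{\Gamma_r}|v|^2=2\pi(r+\beta)|a|^2$ and
$\int_{\Gamma_r}\kappa|v|^2=2\pi|a|^2$. Using $\sigma(r)>1/r$, we obtain
\[
 Q_H[U]\le2\pi\int_1^\infty g^2\,T\,\frac{\mathrm dr}r,\qquad
 T(r):=\frac1{2\pi r}\int_{\Gamma_r}\big(r^2|\nabla v|^2-|v|^2\big)
 -\frac\beta r|a|^2 .
\]

If $m=0$, then $|\nabla v|=|a_0|\kappa$. Therefore
$T(r)\le(C-1-2\beta)|a|^2/r$, which is negative for $a\ne0$.

Let $m=1$. Since $B\subset H$, we have $|\nabla\theta|=1/|x|\le1/r$. Denote
by $\dot\theta$ the derivative of $\theta$ with respect to counterclockwise
arc length on $\Gamma_r$. Then
\[
 |\nabla v|^2=|v|^2|\nabla\theta|^2+|a_0|^2\kappa^2
 -2\kappa\dot\theta\big(|a_0|^2+\operatorname{Re}(\bar a_1a_0\bar\nu)\big).
\]
The function $\kappa(1-r\dot\theta)$ is non-negative, and
\[
 \frac1{2\pi}\int_{\Gamma_r}\kappa(1-r\dot\theta)
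 \le\frac C{2\pi r}\int_{\Gamma_r}(1-r\dot\theta)=\frac{C\beta}r .
\]
We write $r\kappa\dot\theta=\kappa-\kappa(1-r\dot\theta)$ and use
$\int_{\Gamma_r}\kappa\nu=0$ once more. This gives
\begin{align*}
 T(r)&\le\Big(C-2+\frac{2C\beta}r\Big)|a_0|^2
 +\frac{2C\beta}r|a_0||a_1|-\frac\beta r|a_1|^2\\
 &\le-\frac\beta r\big(|a_1|-C|a_0|\big)^2-\frac12|a_0|^2 ,
\end{align*}
because $2-C-(C^2+2C)\beta>\frac12$ for $C<\frac87$ and $\beta<\frac1{14}$.

We have shown that $Q_H[U]\le0$ in all cases. For $a\ne0$ the inequality is
strict, unless $\beta=0$ and $a_0=0$.

\smallskip\noindent\emph{Step 3: extension into the convex hull.}
Each open segment $\Sigma$ of $\p H\setminus\p E$ borders a component $\Pi$
of $H\setminus\overline E$. Different segments border different components,
since an arc in $\Pi$ joining two of them would disconnect $E$.

On $\Sigma$ the normal $\nu$ is constant. So $|U|$ is constant there, and the
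phase of $U$ is $1$-Lipschitz. Let $x'$ be the point of $\overline\Sigma$
nearest to $x$, and set
\[
 U(x):=e^{-\sigma(x-x')\cdot\nu}\,U(x'),\qquad x\in\Pi .
\]
Since $\sigma^2-k^2=\sigma C>1$, we have on $\Pi$
\[
 e(U)\le(\sigma^2+1+k^2)|U|^2\le2\sigma^2|U|^2=-\sigma\dv\big(|U|^2\nu\big).
\]
Consequently,
\[
 \int_\Pi e(U)-\sigma\int_{\p\Pi\cap\p E}|U|^2\le-\sigma\int_\Sigma|U|^2 .
\]
The remaining components of $H\setminus\overline E$ are holes of $E$, and we
put $U:=0$ on them. The resulting function is bounded and locally Lipschitz
on $E^{\rm c}$, with bounded gradient. As $\p E$ is of class $C^{1,1}$, it is
Lipschitz. Summing over the segments gives $Q_E[U]\le Q_H[U]$.

\smallskip\noindent\emph{Step 4: negativity of the form.}
By \eqref{eq:shave} and Steps 2 and 3, $Q_\Omega[U]<0$ for $a\ne0$, except
possibly when $\beta=0$ and $a_0=0$. In that case $E=B$ and
$U=a_1g(|x|)e^{\ii\theta}$. The integral in \eqref{eq:shave} then equals
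$|a_1|^2\int_{\Omega\setminus B}g(|x|)^2|x|^{-2}\dd x$, which is positive.
Thus $Q_\Omega$ is negative definite on a space of real dimension four. \qed

\section{Failure of monotonicity for a higher eigenvalue}\label{sec:fail}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
By scaling, let $R=1$ and $\alpha=-\sigma$. For a smooth, positive, even
function $V$ on $\p B$, put
\[
 \Omega_\eps:=\{r\omega\colon\omega\in\p B,\ 0\le r<1+\eps V(\omega)\}.
\]
For small $\eps>0$ this set is smooth, convex and centrally symmetric, and it
contains $B$.

We pull the problem back to $B^{\rm c}$ and apply analytic perturbation
theory \cite[Chapter~VII]{K}. The eigenvalue $-k^2$ splits into $d$ branches.
Their slopes at $\eps=0$ are the eigenvalues of the quadratic form
$u\mapsto\frac{\mathrm d}{\mathrm d\eps}Q_{\Omega_\eps}[u]\big|_{\eps=0}$ on
the eigenspace, equipped with the $L^2$-norm. For $u=g(|x|)x_1/|x|$, this
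form equals
\[
 -\int_{\p B}V\Big(e(u)+\sigma\big(\p_r(u^2)+nu^2\big)\Big)
 =\int_{\p B}V\Big((C-n)\sigma\,\omega_1^2-(1-\omega_1^2)\Big).
\]
Since $C>n$, the last integral is positive when $V$ is sufficiently
concentrated near the two points $\omega_1=\pm1$. The highest branch, which
is $\lambda_{d+1}^\alpha(\Omega_\eps^{\rm c})$, then has positive slope.
\end{proof}

For $d\ge3$ we leave open which of $\lambda_3^\alpha,\dots,\lambda_d^\alpha$
satisfy the comparison of Theorem~\ref{thm:main}.

\end{document}
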